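# The Query Complexity of Mean-Field Bayesian Meta-Gradients at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation makes the backward pass of Bayesian meta-learning independent of the task-level trajectory. Its guarantees, however, treat expectations over the variational posterior as exact. This paper counts the likelihood evaluations hidden in those expectations. We consider diagonal Gaussian priors and posteriors in dimension $d$, a convex training loss with condition number $\kappa$ relative to the prior, a bounded posterior mean, and a Lipschitz validation loss. Suppose that $\kappa$ is large, $\epsilon$ is below a small constant, and $d$ is at least polylogarithmic in $\kappa/\epsilon$. We prove that every randomized algorithm needs $\tilde\Omega(\kappa^2\min\{\sqrt d,\kappa\}/\epsilon^2)$ queries in the worst case to estimate one meta-gradient within $\epsilon$, even if queries reveal derivatives of all orders. An implicit method with $O(d)$ memory matches this bound up to logarithms when $\epsilon\le 1/(d\kappa^3)$. In contrast, $\tilde O(\kappa/\epsilon^2)$ queries suffice if the task-level optimum is given. The worst-case bottleneck is thus the forward pass, which implicit differentiation does not remove.

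## 1 Introduction

Meta-learning extracts a prior from many related tasks, so that a new task can be learned from few data. Gradient-based methods train this prior by differentiating through task-level optimization (Finn, Abbeel, and Levine 2017). Implicit MAML (iMAML) replaces that differentiation by one linear solve. For strongly convex tasks with condition number $\kappa$ and Lipschitz Hessians, it obtains an accurate meta-gradient from $\tilde O(\sqrt\kappa)$ derivative evaluations (Rajeswaran et al. 2019).

Bayesian meta-learning fits a variational posterior per task, and thereby quantifies uncertainty (Ravi and Beatson 2019; Nguyen, Do, and Carneiro 2020). Zhang et al. (2023) brought implicit differentiation to this setting. Their method, iBaML, runs $K$ task-level steps and $L$ conjugate gradient steps, and they bound its error by the errors of these two stages. They also report about twice the backward cost of iMAML. Each step, though, involves a Gaussian expectation that has to be sampled. How many likelihood evaluations does a Bayesian meta-gradient require in total?

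Most related results concern *solving* variational inference (VI). Upper bounds for smooth, strongly log-concave targets are given by Kim et al. (2025, 2026). The closest lower bound is due to Park, Jang, and Chen (2026). They hide a spherical cap in the target, and show that full-covariance Gaussian VI needs $\kappa^{1-o(1)}$ queries at fixed accuracy.

*Differentiating* VI is the subject of linear response theory (Giordano, Broderick, and Jordan 2018; Giordano, Ingram, and Broderick 2024), for which we know of no query lower bound. In general bilevel optimization, stochastic implicit gradients have mean-square error $O(1/N)$ after $N$ samples (Grazzi, Pontil, and Salzo 2021). Lower bounds there concern finding stationary points under an adversarial noisy oracle (e.g., Gu, Wu, and Yang 2026). In our problem the oracle is exact, and the algorithm chooses where to sample.

Under Assumptions 1–3 below, we obtain three results.

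i) Every algorithm needs $\tilde\Omega(\kappa^2\min\{\sqrt d,\kappa\}/\epsilon^2)$ queries, provided $\kappa$ is large, $\epsilon$ is below a constant, and $d$ is at least polylogarithmic. For $d\ge\kappa^2$ the bound is cubic in $\kappa$, even at constant accuracy.

ii) An implicit method uses $\tilde O(\kappa^2\min\{\sqrt d,\kappa\}/\epsilon^2+d\kappa^5/\epsilon)$ queries. The dependence on $\kappa$, $d$, and $\epsilon$ in i) is therefore optimal at high accuracy. The factor $\sqrt d$ comes from an inequality for third derivatives of Gaussian-smoothed convex functions.

iii) Given the exact variational posterior, $\tilde O(\kappa/\epsilon^2)$ queries suffice in every dimension. No improvement of the backward pass alone can therefore close the gap to iMAML.

## 2 Preliminaries and problem statement

### 2.1 Meta-learning setup

Fix one task, with training negative log-likelihood $\ell:\mathbb R^d\to\mathbb R$ and validation loss $\ell^{\rm val}$. The prior is $\mathcal N(m,D)$ with $D$ diagonal, and the meta-parameter is $\theta=(m,\operatorname{diag}D)$. The variational posterior $q_v$, with $v=(\mu,s)$, is the law of $\mu+s\odot z$ for $z\sim\mathcal N(0,I)$. Task-level learning yields

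$$\bar v(\theta)=\arg\min_v\ \mathbb E_{q_v}\ell+\mathrm{KL}\big(q_v\,\|\,\mathcal N(m,D)\big).$$

The meta-loss is $\mathcal L(v)=\mathbb E_{q_v}\ell^{\rm val}$, and the goal is to estimate the meta-gradient $g=\nabla_\theta\mathcal L(\bar v(\theta))$.

We measure each coordinate in units of the current prior, so that $g$ is evaluated at $m=0$, $D=I$. With $f(x)=\ell(x)+|x|^2/2$, the task-level objective is, up to a constant,

$$F(v)=\mathbb Ef(\mu+s\odot z)-\sum_i\log s_i .$$

**Assumption 1.** The function $\ell$ is $C^2$, and $0\preceq\nabla^2\ell\preceq(\kappa-1)I$.

**Assumption 2.** The loss $\ell^{\rm val}$ is $1$-Lipschitz.

**Assumption 3.** The optimal mean satisfies $\|\bar\mu\|_\infty\le1$.

Assumption 1 makes $F$ $1$-strongly convex (Domke 2020). Since $\bar\mu=-\mathbb E_{q_{\bar v}}\nabla\ell$, Assumption 3 bounds the mean part of the quantity $\rho_t$ in Zhang et al. (2023).

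Let $H(v)=\nabla^2F(v)$ and $u(v)=H(v)^{-1}\nabla\mathcal L(v)$. Differentiating the optimality condition gives their implicit formula, which in our coordinates reads

$$g=(g_m,g_D)=\big(u_\mu,\ \bar\mu\odot u_\mu+\bar s\odot u_s\big),\qquad (u_\mu,u_s)=u(\bar v).\tag{1}$$

### 2.2 Scalability and queries

An algorithm knows $d,\kappa,\epsilon$, and $\ell^{\rm val}$. It accesses $\ell$ at adaptively chosen points, where a query returns a gradient or a Hessian-vector product. It is *$\epsilon$-accurate* if $|\hat g-g|\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Only queries are counted.

Throughout, $\kappa\ge8$, $0<\epsilon\le1$, and
$$\Lambda:=\log(d\kappa/\epsilon).$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$, while $\lesssim$, $c$, and $C$ refer to absolute constants.

## 3 Optimal implicit Bayesian meta-gradients

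We first present an estimator and the inequality that governs its error. We then state matching bounds. Proofs are in the Appendix.

### 3.1 Implicit meta-gradients from samples

Define $Jw=w_\mu+w_s\odot z$, $S=\operatorname{diag}(s)$, and $A=\nabla^2f(\mu+s\odot z)$. Unbiased estimates of $\nabla F(v)$ and $H(v)$ are

$$G(v,z)=J^\top\nabla f(\mu+s\odot z)-(0,1/s),\qquad \hat H(v,z)=J^\top AJ+\operatorname{diag}(0,S^{-2}).$$

With $N$ samples, the task-level error can be given covariance $O(\kappa/N)H^{-1}$ to first order. The next lemma controls how this error propagates to $u$.

**Lemma 1 (Sensitivity).** *Under Assumptions 1 and 2,*
$$\big\|\nabla u(\bar v)\,H(\bar v)^{-1/2}\big\|_F^2\lesssim\Lambda^2\kappa\min\{\sqrt d,\kappa\}.$$

**Remark 1.** Bounding the Frobenius norm through the operator norm would cost a factor $d$. Convexity reduces this to $\sqrt d$. The inequality is of the strong self-concordance type (Laddha, Lee, and Vempala 2020), and its exponent recalls the $d^{1/4}$ bound on the Gaussian perimeter of convex sets (Ball 1993; Nazarov 2003).

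Linear systems are solved by averaged stochastic approximation (Polyak and Juditsky 1992; Bach and Moulines 2013). Specifically, $\mathrm{Solve}(v,b)$ starts at $p_0=0$, iterates
$$p_{j+1}=p_j-\gamma\big(\hat H(v,z_j)p_j-b\big),\qquad\gamma=c/(\Lambda\kappa),$$
and returns the average of $p_0,\dots,p_{N-1}$. Let $\Pi$ be the projection onto $\mathcal B=[-2,2]^d\times[\tfrac12\kappa^{-1/2},2]^d$.

**Algorithm 1** (all samples are fresh).

1. From any point of $\mathcal B$, run $v\leftarrow\Pi(v-G(v,z_j)/j)$ for $j=1,\dots,N$. Call the result $v_0$.
2. Compute $b=\frac1N\sum_{j=1}^NG(v_0,z_j)$, and set $\hat v=\Pi(v_0-\mathrm{Solve}(v_0,b))$.
3. Compute $\hat u=\mathrm{Solve}(\hat v,\nabla\mathcal L(\hat v))$.
4. Output $\hat g=(\hat u_\mu,\ \hat\mu\odot\hat u_\mu+\hat s\odot\hat u_s)$.

The method uses $4N$ queries and stores $O(d)$ numbers. Step 2 is the classical one-step Newton correction.

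### 3.2 Theoretical analysis

**Theorem 1 (Lower bound).** *There are absolute constants $C,\kappa_0,\epsilon_0>0$ such that, if $\kappa\ge\kappa_0$, $\epsilon\le\epsilon_0$, and $d\ge C\Lambda^3$, every $\epsilon$-accurate algorithm needs at least*
$$\frac{\kappa^2\min\{\sqrt d,\kappa\}}{\epsilon^2\Lambda^{C}}$$
*queries in the worst case. This holds even if $\ell$ is $C^\infty$, $\ell^{\rm val}$ is linear, only $g_m$ is requested, and each query reveals $\ell$ on a ball of radius $1/(C\sqrt\Lambda)$.*

Ignoring logarithms, the example works as follows. It has $k\approx\min\{d,\kappa^2\}$ directions in which the mean-field posterior has width $\kappa^{-1/2}$, although its mean is held by only unit stiffness. Rare events push each of these means by $\pm\eta$, and learning the signs takes $\kappa/\eta^2$ queries.

A further convex term lets one prior-mean direction change all $k$ stiffnesses at rate $\sqrt\kappa\,k^{-1/4}$. The meta-gradient then carries the signs with total magnitude $\eta\sqrt\kappa\,k^{1/4}$. Setting this equal to $\epsilon$ gives $\kappa^2\sqrt k/\epsilon^2$ queries.

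The device of hiding a cap inside a ball is from Park, Jang, and Chen (2026), and sets cut out by many random caps go back to Nazarov (2003). Here the caps carry weakly biased signs, which differentiation amplifies.

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, Algorithm 1 is $\epsilon$-accurate when*
$$N\ge C\left(\frac{\Lambda^2\kappa^2\min\{\sqrt d,\kappa\}}{\epsilon^2}+\frac{\Lambda d\kappa^5}{\epsilon}\right).$$
*If $\bar v$ is given, Steps 3–4 with $\hat v=\bar v$ are $\epsilon$-accurate when $N\ge C\Lambda\kappa/\epsilon^2$.*

**Corollary 1.** *Under the conditions of Theorem 1, if also $\epsilon\le\min\{\sqrt d,\kappa\}/(d\kappa^3)$, the query complexity is $\tilde\Theta(\kappa^2\min\{\sqrt d,\kappa\}/\epsilon^2)$.*

**Remark 2.** Theorem 1 covers both explicit and implicit gradients, with any variance reduction. In particular, it bounds from below the product of $K+L$ and the number of samples per step in iBaML. For linear $\ell^{\rm val}$, the vector $g_m$ is the linear response covariance matrix applied to $\nabla\ell^{\rm val}$. The bound therefore applies to computing that product as well.

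**Remark 3.** The hard likelihoods have Hessians that are Lipschitz with constant $(d\kappa/\epsilon)^{O(1)}$. Accelerated gradient descent followed by conjugate gradients thus finds their *deterministic* meta-gradient in $O(\sqrt\kappa\,\Lambda)$ queries, as in Rajeswaran et al. (2019). On the same tasks, the Bayesian meta-gradient costs up to $\tilde\Omega(\kappa^3/\epsilon^2)$.

## 4 Conclusions

For smooth convex tasks with diagonal Gaussian posteriors, we determined the query complexity of a Bayesian meta-gradient up to logarithms, at high accuracy and in at least polylogarithmic dimension. Implicit differentiation attains this complexity with linear memory. The dominant cost lies in locating the posterior precisely enough to differentiate it.

The lower bound also holds at constant accuracy, but there our upper bound does not match it. The logarithmic exponent in Theorem 1 is large and has not been optimized. Finally, this is a worst-case result for black-box likelihoods, and structured models may be much easier.

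# Appendix

## A.1 Preliminary estimates

Let $\Phi(v)=\mathbb Ef(\mu+s\odot z)$, and let $\mathcal V$ be the set of $v$ with all $s_i\ge\frac12\kappa^{-1/2}$. We have $\mathbb E|Jw|^2=|w|^2$ and $\|J\|^2=1+\|z\|_\infty^2$. Hence $I\preceq\nabla^2\Phi\preceq\kappa I$, and $I\preceq H(v)\preceq5\kappa I$ on $\mathcal V$. At $\bar v$, stationarity and Gaussian integration by parts give
$$\mathbb E\nabla f=0,\qquad \bar s_i^2\,\mathbb EA_{ii}=1,\qquad\text{so}\quad\kappa^{-1/2}\le\bar s_i\le1.\tag{2}$$

We repeatedly use the following fact. If $\psi\ge0$ and $\|\psi\|_{L^2}\lesssim\kappa\,\mathbb E\psi$, then Hölder's inequality and interpolation give $\mathbb E[\psi|P|]\le(C\kappa)^{2/\Lambda}\,\mathbb E\psi\,\|P\|_{L^\Lambda}$. Gaussian hypercontractivity gives $\|P\|_{L^\Lambda}\le\Lambda\|P\|_{L^2}$ for polynomials of degree at most two. Also, the $L^\Lambda$ norm of $\|z\|_\infty^2$ is at most $d^{1/\Lambda}\|z_1^2\|_{L^\Lambda}\lesssim\Lambda$. Therefore,
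$$\mathbb E[\psi|P|]\lesssim\Lambda\,\mathbb E\psi\,\|P\|_{L^2}\quad(\deg P\le2),\qquad\mathbb E[\psi\|z\|_\infty^2]\lesssim\Lambda\,\mathbb E\psi.\tag{3}$$
Since $I\preceq A\preceq\kappa I$, this applies to $\psi=\operatorname{tr}(WA)$ with $W\succeq0$, to $(Jw)^\top AJw$, and to $w^\top\hat Hw$.

**Lemma 2.** *On $\mathcal V$, we have $\|\nabla^jF\|\lesssim\kappa^{j/2}$ for $j=2,3,4$, and $\|\nabla^j\mathcal L\|\lesssim\kappa^{(j-1)/2}$ for $j=1,2,3$. Moreover, $|u|\le1$, $\|\nabla u\|\lesssim\kappa^{3/2}$, and $\|\nabla^2u\|\lesssim\kappa^3$.*

*Proof.* Start from $\nabla^2\Phi[w,w]=\mathbb E[(Jw)^\top AJw]$ and $\nabla\mathcal L[w]=\mathbb E[\nabla\ell^{\rm val}\cdot Jw]$. Write these as integrals over $x$ against $q_v$, with $z=(x-\mu)/s$. At fixed $x$, differentiation in a direction $w'$ obeys
$$\partial_{w'}(Jw)=-w_s\odot Jw'/s,\qquad\partial_{w'}\log q_v=P_{w'}:=\sum_i\frac{w'_{\mu,i}z_i+w'_{s,i}(z_i^2-1)}{s_i}.\tag{4}$$

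Take $w'=w$ of unit length. The first two derivatives of $Jw$ are $-(w_s/s)\odot Jw$ and $2(w_s/s)^2\odot Jw$. The first two derivatives of $\log q_v$ are $P_w$ and
$$-\sum_i\big(w_{\mu,i}^2+4w_{\mu,i}w_{s,i}z_i+w_{s,i}^2(3z_i^2-1)\big)/s_i^2 .$$
In both cases their $L^4$ norms are $O(\sqrt\kappa)$ and $O(\kappa)$, respectively. Hölder's inequality and polarization give the bounds for $\Phi$ and $\mathcal L$. The $j$th derivative of the entropy term is $O(\kappa^{j/2})$. Finally, $|\nabla\mathcal L|\le1$, and the bounds on $u$ follow by differentiating $Hu=\nabla\mathcal L$ twice. ∎

**Lemma 3.** *For $v,v'\in\mathcal V$,*
$$\mathbb E|\hat H(v,z)w|^2\lesssim\Lambda\kappa\,w^\top H(v)w,\qquad\mathbb E|G(v,z)-G(v',z)|^2\lesssim\Lambda\kappa^2|v-v'|^2 .$$
*Also, $\operatorname{Cov}G(\bar v,z)\preceq2\kappa H(\bar v)$.*

*Proof.* We have $|\hat Hw|^2\le\kappa(5+\|z\|_\infty^2)\,w^\top\hat Hw$, so (3) gives the first claim. Integrating $\hat H=\nabla_vG$ along a segment gives the second.

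At $\bar v$, the Gaussian Poincaré inequality and (2) give $\mathbb E(\partial_if)^2\le\mathbb E(AS^2A)_{ii}\le\kappa/s_i^2$. Applying it again,
$$\operatorname{Var}(w^\top G)\le\mathbb E|SAJw+w_s\odot\nabla f|^2\le2\kappa\nabla^2\Phi[w,w]+2\kappa|w_s/s|^2=2\kappa\,w^\top Hw.\qquad∎$$

## A.2 Proof of Lemma 1

All quantities are evaluated at $\bar v$. We have $\nabla u=H^{-1}\Xi$, where $\Xi=\nabla^2\mathcal L-\nabla^3F[u,\cdot,\cdot]$ is symmetric. Since $H\succeq I$, it suffices to bound $\|H^{-1/2}\Xi H^{-1/2}\|_F$.

From $u^\top Hu\le1$, we get
$$\mathbb E[(Ju)^\top AJu]\le1,\qquad|u_s/s|\le1.\tag{5}$$
Put $Y=\nabla\ell^{\rm val}-AJu$. By (3) and (5), $\mathbb E|Y|^2\le\mathbb E|J^\top Y|^2\lesssim\Lambda\kappa$. Let $U=\operatorname{diag}(u_s/s)$. By (4),
$$\Xi[w,w']=\mathbb E[(Y\cdot Jw)P_{w'}]-\mathbb E[Y\cdot(w_s\odot Jw'/s)]+\nabla^2\Phi\big[w,(Uw'_\mu,Uw'_s)\big]+2\sum_i\frac{u_{s,i}w_{s,i}w'_{s,i}}{s_i^3}.\tag{6}$$

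**Step 1: a dimension-free bound.** Let $\tilde S=\operatorname{diag}(S,S)$. We claim that
$$\|\Xi\tilde S\|_F^2\lesssim\Lambda\kappa.\tag{7}$$
Let $w$ range over the standard basis, and $w'$ over the columns of $\tilde S$. We sum the squares of each term in (6).

- In the first term, $P_{w'}$ ranges over the orthogonal functions $z_i$ and $z_i^2-1$. Bessel's inequality bounds the sum by $2\mathbb E|J^\top Y|^2$.
- The nonzero entries of the second term are $\mathbb EY_i$ and $\mathbb E[Y_iz_i]$. They contribute at most $\mathbb E|Y|^2$.
- Since $(\nabla^2\Phi)^2\preceq\kappa\nabla^2\Phi$, the third contributes at most $\kappa\sum_iu_{s,i}^2\,\mathbb E[A_{ii}(1+z_i^2)]$. This is $O(\Lambda\kappa)$ by (2), (3), and (5).
- The fourth contributes $4\sum_iu_{s,i}^2/s_i^4\le4\kappa$.

This proves (7). In particular $\|\Xi\|_F^2\lesssim\Lambda\kappa^2$, which is one branch of the minimum.

**Step 2: reduction to the mean block.** Write the two block rows of $H^{-1/2}$ as $Q$ and $SQ'$. Since $H\succeq I$ and $H\succeq\operatorname{diag}(0,S^{-2})$, we have $\|Q\|,\|Q'\|\le1$. Expand $H^{-1/2}\Xi H^{-1/2}$ into four terms according to the blocks of $\Xi$. The three terms containing $SQ'$ each have Frobenius norm at most $\|\Xi\tilde S\|_F$.

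The remaining term is $Q^\top\Xi_{\mu\mu}Q$. By splitting it into positive and negative parts, it suffices to prove
$$\langle\Xi_{\mu\mu},W\rangle^2\lesssim\Lambda^2\kappa\sqrt d\tag{8}$$
for all $W=Q\tilde WQ^\top$ with $\tilde W\succeq0$ and $\|\tilde W\|_F\le1$. Note that $W\succeq0$ and $\|W\|_F\le1$.

**Step 3: using convexity.** Set $\zeta=z/s$ and $\bar A=\mathbb EA$. By (6),
$$\langle\Xi_{\mu\mu},W\rangle=\mathbb E[\nabla\ell^{\rm val}\cdot W\zeta]-\mathbb E[AJu\cdot W\zeta]+\operatorname{tr}(W\bar AU).$$
The square of the first term is at most $\|WS^{-1}\|_F^2\le\kappa$. The square of the third is at most $\|W\bar A\|_F^2\le\kappa\operatorname{tr}(W\bar A)$. Since $A\succeq0$, Cauchy–Schwarz and (5) bound the square of the second by $\mathbb E[\zeta^\top WAW\zeta]$.

Now observe that
$$\mathbb E\big[A_{ij}(\zeta_a\zeta_b-\delta_{ab}/s_a^2)\big]=\frac{\partial^4\Phi}{\partial\mu_i\partial\mu_j\partial\mu_a\partial\mu_b}\tag{9}$$
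is symmetric in all four indices. Multiply by $W_{ia}W_{jb}$, sum, and exchange $j$ with $a$ in the derivative. This gives
$$\mathbb E[\zeta^\top WAW\zeta]=\operatorname{tr}(WS^{-2}W\bar A)+\mathbb E\big[\operatorname{tr}(WA)\,(\zeta^\top W\zeta-\mathbb E\zeta^\top W\zeta)\big].$$
The first summand is at most $\kappa\operatorname{tr}(W\bar A)$. The variance of $\zeta^\top W\zeta$ is $2\|S^{-1}WS^{-1}\|_F^2\le2\kappa^2$, so (3) bounds the second by $C\Lambda\kappa\operatorname{tr}(W\bar A)$. Altogether,
$$\langle\Xi_{\mu\mu},W\rangle^2\lesssim\kappa+\Lambda\kappa\operatorname{tr}(W\bar A).$$

**Step 4: bounding the trace.** Define $B_{ij}=s_is_j\mathbb E[A_{ij}z_iz_j]$. Substituting $w_\mu=Jw-w_s\odot z$ into $w_\mu^\top\bar Aw_\mu$ shows that
$$Q^\top\bar AQ\preceq2I+2Q'^\top BQ'.$$
Hence $\operatorname{tr}(W\bar A)\le2\sqrt{2d}+2\|B\|_F$.

By (2) and the symmetry of (9), $B_{ij}=\delta_{ij}+s_i^2\mathbb E[A_{ii}(z_j^2-1)]$. Apply (3) with $\psi=s_i^2A_{ii}$ and $P=\sum_jc_j(z_j^2-1)$, for any unit vector $(c_j)$. It follows that every row of $B$ has norm $O(\Lambda)$. Thus $\operatorname{tr}(W\bar A)\lesssim\Lambda\sqrt d$, which proves (8). ∎

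## A.3 Proof of Theorem 1

Symbols introduced here are local to this section. The constants are chosen in the order $C_2,T,C_3$, then $\epsilon_0,\kappa_0$, and finally a large $C_1$. We write $\mathrm{poly}$ for a quantity bounded by $(d\kappa/\epsilon)^C$, with $C$ independent of $C_1$. Set

$$t=\lceil C_1\sqrt\Lambda\rceil,\qquad n=t^6,\qquad k=\min\Big\{\Big\lfloor\frac{d-2}{n+1}\Big\rfloor,\lfloor\kappa^2\rfloor\Big\},\qquad M=\lfloor e^{t^2/2}/\kappa\rfloor,$$
$$\alpha=\frac{\sqrt\kappa}{nk^{1/4}},\qquad\beta=\frac{C_3\epsilon}{\alpha\sqrt k},\qquad\eta=t^{23}\beta=\frac{C_3\epsilon t^{29}}{\sqrt\kappa\,k^{1/4}} .$$

The assumption on $d$ ensures that $k\ge1$, $n\le d$, and $\sqrt k\gtrsim\min\{\sqrt d,\kappa\}/t^3$.

If $\eta>1/10$, then $\kappa\le\kappa\sqrt k/\epsilon^2\lesssim t^{58}$, and the claimed bound is below one for large $C$. At least one query is needed, because $\ell=0$ and $\ell=|x|^2/2$ give values of $g_m$ at distance $1/2$ for a unit linear $\ell^{\rm val}$. We may therefore assume $\eta\le1/10$. We will show that $c\kappa/\eta^2$ queries do not suffice, which implies the theorem.

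### Step 1: the likelihood

Use coordinate pairs $(x_i',x_i'')$ for $0\le i\le k$, and blocks $y_i\in\mathbb R^{n-1}$ for $1\le i\le k$. Remaining coordinates do not enter $\ell$. Define
$$w_i=\langle e_i,x\rangle=(x_i'+x_i'')/\sqrt2,\qquad w=(w_1,\dots,w_k),\qquad X_i=(y_i,w_i)\in\mathbb R^n .$$
The vectors $e_i$ are orthonormal. Take $\ell^{\rm val}(x)=w_0$.

Draw independent uniform signs $\omega_1,\dots,\omega_k$. Given these, draw independent vectors $a_{ij}\in\{\pm n^{-1/2}\}^n$ for $j\le M$. Their coordinates are independent, and all are unbiased except the last, whose sign has mean $\omega_i\eta$. Put
$$\psi_i(X)=\frac{\kappa}{2n^3}\sum_{j=1}^M\big(\langle a_{ij},X\rangle-t\big)_+^2,\qquad R=\sqrt n+3t .$$
Let $\chi$ be a smooth cutoff equal to $1$ below $R+1$ and to $0$ above $R+2$, with $|\chi|,|\chi'|,|\chi''|\lesssim1$. For $\tau\in[1,T]$, define $\ell_\tau=\ell^{(1)}+\ell^{(2)}+\ell^{(3)}$, where

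$$\ell^{(1)}=\frac\kappa{16}\sum_{i=0}^k(x_i'-x_i'')^2,\qquad\ell^{(2)}=h\Big(\alpha\big(\varphi(w)-8k/\kappa\big)+w_0+2\tau/\alpha\Big),$$
$$\ell^{(3)}=\sum_{i=1}^k\Big[\chi(|X_i|)\psi_i(X_i)+\frac\kappa8(|X_i|-R)_+^2\Big].$$

Here $h(0)=0$ and $h'(r)=\min\{r_+,(T+1)/\alpha\}$. With $R_1=\sqrt\kappa/(10\alpha)$, the function $\varphi(w)$ equals $|w|^2$ for $|w|\le R_1$, and $2R_1|w|-R_1^2$ otherwise.

The term $\ell^{(1)}$ is convex and $\kappa/4$-smooth. The term $\ell^{(2)}$ is convex because $h$ is convex and nondecreasing. Its smoothness constant is at most $1+4\alpha^2R_1^2+2(T+1)\le\kappa/4$.

To treat $\ell^{(3)}$, note that the law of $a_{ij}$ has density at most $2$ relative to the uniform law. For $|X|\le R+3$, Hoeffding's inequality gives
$$\Pr\big(\langle a_{ij},X\rangle\ge t-1/t\big)\le2\exp\Big(-\frac{n(t-1/t)^2}{2(R+3)^2}\Big)\le p:=2e^5e^{-t^2/2}.\tag{10}$$
Thus $Mp\le2e^5/\kappa\le1$.

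The ball of radius $R+2$ has a $1/t$-net of size at most $n^n$. At a given net point, the probability that $4n$ indices $j$ satisfy the event in (10) is at most $1/(4n)!\le n^{-4n}$. Consequently, with probability at least $0.999$, every point of this ball has at most $4n$ active terms in every $\psi_i$. Call this event $\mathcal E$.

On $\mathcal E$, the function $\psi_i$ and its first two derivatives are $O(\kappa/n)$ on the ball. Hence $\|\nabla^2(\chi\psi_i)\|\lesssim\kappa/n$ almost everywhere. The radial term in $\ell^{(3)}$ is convex and $\kappa/4$-smooth. For $|X_i|\ge R+1$, its Hessian is at least $\frac{\kappa}{8\sqrt n}I$, which dominates that of $\chi\psi_i$. For $|X_i|\le R+1$, both terms are convex. So on $\mathcal E$, the function $\ell_\tau$ is convex and $(\kappa-1)$-smooth.

Finally, convolve $\ell_\tau$ with a product of smooth one-dimensional probability densities, scaled to have support in the ball of radius $e^{-t^2}$. We keep the name $\ell_\tau$. On $\mathcal E$, the result is $C^\infty$ and satisfies Assumption 1, and its gradient has changed by at most $\kappa e^{-t^2}$. Its Hessian is Lipschitz with constant $\mathrm{poly}\cdot e^{t^2}$, as used in Remark 3.

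### Step 2: an idealized stationary point

Let
$$Y=\alpha(|w|^2-8k/\kappa)+w_0+2\tau/\alpha,\qquad\ell^\circ=\ell^{(1)}+Y^2/2+\sum_i\psi_i(X_i).$$
Let $F^\circ$ be the task-level objective for $\ell^\circ$, averaged over the $a_{ij}$ with $\omega$ fixed. We seek a stationary point $v_\tau^\circ$ of the following form.

- The coordinates of $y_i$ have mean $0$ and variance $\rho$.
- For $i\ge1$, both $x_i'$ and $x_i''$ have mean $\omega_ib/\sqrt2$ and variance $\sigma$.
- Both $x_0'$ and $x_0''$ have mean $b_0/\sqrt2$ and variance $\sigma_0$.
- Unused coordinates are standard normal.

For any diagonal Gaussian,
$$\tfrac12\mathbb EY^2=\tfrac12(\mathbb EY)^2+\tfrac12\operatorname{Var}w_0+\alpha^2\sum_{i\ge1}\big[(\operatorname{Var}w_i)^2+2(\mathbb Ew_i)^2\operatorname{Var}w_i\big].$$
At $v_\tau^\circ$, the projection $\langle a_{ij},X_i\rangle$ has mean $\pm b/\sqrt n$ and variance $V=((n-1)\rho+\sigma)/n$. The plus sign occurs with probability $(1+\eta)/2$. With $Z$ standard normal, define
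$$\gamma(r)=\frac{\kappa M}{2n^3}\,\mathbb E(r+\sqrt VZ-t)_+^2,$$
so that $\partial_V\gamma=\gamma''/2$. Define also
$$\Gamma_1=\frac{(1+\eta)\gamma''(b/\sqrt n)+(1-\eta)\gamma''(-b/\sqrt n)}{2n},$$
$$\Gamma_2=\frac1{2n}\int_{-1}^1\gamma''(rb/\sqrt n)\,dr,\qquad\Gamma_3=\frac{\gamma'(b/\sqrt n)+\gamma'(-b/\sqrt n)}{2\sqrt n}.$$

The derivatives of $F^\circ$ in the means of $y_i$ and $x_i'-x_i''$ vanish by symmetry. Write $\lambda=\mathbb EY$. The conditions for block $0$ are $b_0=-\lambda$ and $1/\sigma_0=\kappa/8+3/2$. The first of these gives
$$\alpha\lambda=\tau+\tfrac12\alpha^2k(b^2+\sigma-8/\kappa).$$
The remaining conditions are
$$b=\frac{-\eta\Gamma_3}{1+2\alpha\lambda+4\alpha^2\sigma+\Gamma_2},\qquad\rho=\frac1{1+\Gamma_1},\qquad\frac1\sigma=\frac\kappa8+1+\alpha\lambda+2\alpha^2(\sigma+b^2)+\frac{\Gamma_1}2.\tag{11}$$

For $|b|\le1$ and $V\in[1-2/n,1]$, the standardized threshold in $\gamma$ is $t+O(t^{-3})$. Standard Gaussian tail estimates then give $\gamma''\asymp n^{-3}t^{-1}$ and $\gamma'\asymp n^{-3}t^{-2}$. Thus, for an absolute constant $C_2\ge1$,
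$$0\le\Gamma_1,\Gamma_2\le1/n,\qquad\beta/C_2\le\eta\Gamma_3\le C_2\beta .$$
Choose $T=5C_2^2$, $C_3=400C_2T$, and $\epsilon_0\le1/(2C_2C_3)$. Consider the box
$$|b|\le C_2\beta,\qquad1-1/n\le\rho\le1,\qquad\kappa/8\le1/\sigma\le\kappa/8+T+4 .$$
On this box, $|b|\le1/2$ and $V\in[1-2/n,1]$. Using $k\le\kappa^2$, we also have
$$\alpha^2kb^2\le\frac14,\qquad\alpha^2\sigma\le\frac8{n^2\sqrt k},\qquad\alpha^2k\Big|\sigma-\frac8\kappa\Big|\le\frac{64(T+4)}{n^2}.\tag{12}$$
Hence $|\alpha\lambda-\tau|\le1/4$, and the denominator in the equation for $b$ lies in $[2\tau,2\tau+2]$.

The right-hand sides of (11) therefore map the box continuously into itself. Brouwer's theorem gives a solution. Fix one for each $\tau$, and note that it does not depend on $\omega$. Since $b(1)\le-\beta/(4C_2)$ and $b(T)\ge-\beta/(10C_2)$,
$$b(T)-b(1)\ge\beta/(10C_2).\tag{13}$$

### Step 3: the true optimum is close

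Fix $\tau$, and draw $x\sim q_{v_\tau^\circ}$. Before smoothing, $\nabla\ell_\tau=\nabla\ell^\circ$ on the event
$$\Omega=\{|X_i|<R\ \text{for all }i,\quad|w|<R_1,\quad0<\alpha Y<T+1\}.$$
We claim that $\Pr(\Omega^c)\lesssim de^{-3t^2}$.

Gaussian concentration gives $\Pr(|X_i|\ge R)\le e^{-(3t-1)^2/2}\le e^{-3t^2}$. Next write $w=b\omega+\sqrt\sigma Z$ and $w_0=b_0+\sqrt{\sigma_0}Z_0$, where $(Z_0,Z)$ is standard normal in $\mathbb R^{k+1}$. Outside probability $O(e^{-3t^2})$,
$$\big||Z|^2-k\big|\le10t^2\sqrt k,\qquad|\langle\omega,Z\rangle|\le3t\sqrt k,\qquad|Z_0|\le3t .$$
Then (12) gives
$$|\alpha Y-\alpha\lambda|=\big|\alpha^2\sigma(|Z|^2-k)+2\alpha^2\sqrt\sigma\,b\langle\omega,Z\rangle+\alpha\sqrt{\sigma_0}Z_0\big|\lesssim t/n .$$
It also gives $\alpha|w|\le\frac12+12t\sqrt\kappa/n<\sqrt\kappa/10$. This proves the claim.

Both $\nabla\ell_\tau$ and $\nabla\ell^\circ$ have $L^4$ norm at most $\mathrm{poly}\cdot e^{t^2/2}$. By Hölder's inequality, replacing $\ell^\circ$ by $\ell_\tau$ changes the gradient of the task-level objective at $v_\tau^\circ$ by at most $\mathrm{poly}\cdot e^{-t^2/4}$. On $\mathcal E$, smoothing adds at most $\kappa e^{-t^2}$.

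It remains to account for the averaging over the $a_{ij}$. By the same tail estimates as in Step 2, each of the $kM$ independent terms contributes a vector of norm $O(\kappa e^{-t^2/2})=O(1/M)$ to this gradient. Their centered sum has mean square $O(k/M)\le\mathrm{poly}\cdot e^{-t^2/2}$.

Chebyshev's inequality and strong convexity now show that, on $\mathcal E$ and outside an additional event of probability $0.001$, the optimum $\bar v_\tau$ for $\ell_\tau$ satisfies
$$|\bar v_\tau-v_\tau^\circ|\le\mathrm{poly}\cdot e^{-t^2/4}.\tag{14}$$

### Step 4: the meta-gradient reveals the signs

Increasing $\tau$ translates the likelihood along $-e_0$ at speed $2/\alpha$. In a frame moving with the likelihood, this translates the prior mean along $e_0$ at the same speed. Let $M_i(\tau)=\langle e_i,\bar\mu_\tau\rangle$ for $i\ge1$, which is the same in both frames. Since $\nabla\mathcal L=(e_0,0)$, implicit differentiation and Lemma 2 give, on $\mathcal E$,
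$$M_i'(\tau)=\frac2\alpha\langle e_i,g_m(\tau)\rangle,\qquad|M_i''(\tau)|\lesssim\frac{\kappa^{3/2}}{\alpha^2}\le\mathrm{poly}.$$

Partition $[1,T]$ into equal intervals of length $\Delta\asymp e^{-t^2/8}$. By (13), one of them, say $[\tau_0,\tau_0+\Delta]$, satisfies
$$b(\tau_0+\Delta)-b(\tau_0)\ge\frac{\Delta\beta}{10C_2T}.$$
This interval is deterministic. Apply (14) at its two endpoints, and then Taylor's theorem. With probability at least $0.99$, the event $\mathcal E$ holds and, for all $i\ge1$,
$$\omega_i\langle e_i,g_m(\tau_0)\rangle\ge\frac\alpha2\Big(\frac\beta{10C_2T}-\mathrm{poly}\cdot e^{-t^2/8}\Big)\ge\frac{\alpha\beta}{40C_2T}=\frac{10\epsilon}{\sqrt k}.\tag{15}$$
Here we used $\beta\ge\epsilon/\kappa$ and took $C_1$ large.

The final instance is
$$\ell(x)=\ell_{\tau_0}(x+b_0e_0)+b_0w_0,\qquad b_0=b_0(\tau_0).$$
Up to a constant, this translates $f$ by $-b_0e_0$. It leaves $H$, $g_m$, and every $X_i$ unchanged. By (14) and $|b|\le1/2$, the translated optimum satisfies Assumption 3.

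### Step 5: queries do not reveal the signs

We strengthen the oracle. On a query $x$, for every $i$ with $|X_i|\le R+3$, it returns all pairs $(j,a_{ij})$ with $\langle a_{ij},X_i\rangle\ge t-1/t$. This information determines $\ell$ on the ball of radius $1/(2t)$ around $x$.

Suppose an algorithm makes at most $N\le c\kappa/\eta^2$ queries. On realizations outside our class, we stop it after $N$ queries if necessary. Since $\eta\ge\epsilon/\kappa$, we have $N\le\mathrm{poly}$, so $Np\le1/2$ and $p\le1/4$.

We follow Assouad's method. Fix $i$, the algorithm's randomness, and all other blocks, and compare the transcripts under $\omega_i=1$ and $\omega_i=-1$. Given the past, the unrevealed $a_{ij}$ are independent. Each has its original law, conditioned to avoid the caps already queried. By (10), these caps have total probability at most $1/2$.

The two conditional laws have a density ratio within $5\eta$ of one, since $((1+\eta)/(1-\eta))^2\le1+5\eta$. The next query reveals a given $a_{ij}$ with conditional probability at most $2p$. The $\chi^2$ divergence of this observation is therefore at most
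$$25\eta^2\cdot2p+\frac{(5\eta\cdot2p)^2}{1/2}\le100\eta^2p .$$
By the chain rule, the KL divergence between the transcripts is at most $100NMp\eta^2\lesssim N\eta^2/\kappa$. For small $c$, Pinsker's inequality bounds their total variation distance by $0.1$.

Call $i$ *wrong* if $\omega_i\langle e_i,\hat g_m\rangle\le0$. The expected fraction of wrong indices is thus at least $0.45$. On the other hand, if (15) holds and $|\hat g_m-g_m|\le\epsilon$, then at most a fraction $0.01$ of the indices are wrong. An $\epsilon$-accurate algorithm would have an expected fraction of at most $0.01+0.01+1/3<0.45$, a contradiction. ∎

## A.4 Proof of Theorem 2

**The linear solver.** By Lemma 3, the constant in the step size $\gamma\le1$ can be chosen so that
$$\mathbb E|\hat Hw|^2\le|w|_H^2/(2\gamma),\qquad\text{where }|w|_H^2=w^\top Hw .$$
Let $p^*=H^{-1}b$ and $e_j=p_j-p^*$. Then $e_{j+1}=e_j-\gamma(\hat H_je_j+(\hat H_j-H)p^*)$, and $|p^*|_H\le|b|$. Hence
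$$\mathbb E|e_{j+1}|^2\le\mathbb E|e_j|^2-\gamma\,\mathbb E|e_j|_H^2+\gamma|b|^2 .$$
Induction gives $\mathbb E|e_j|^2\le|b|^2$. For $N\ge1/\gamma$, summation gives $\frac1N\sum_j\mathbb E|e_j|_H^2\le2|b|^2$. Now average the identity
$$He_j=(e_j-e_{j+1})/\gamma-(\hat H_j-H)p_j .$$
The first term telescopes, and the second is a martingale difference. Since $H\succeq I$, we obtain, for $v\in\mathcal V$,
$$\mathbb E\big|\mathrm{Solve}(v,b)-H(v)^{-1}b\big|^2\lesssim\Lambda\kappa|b|^2/N.\tag{16}$$
Together with (1), $|\nabla\mathcal L|\le1$, and Markov's inequality, this proves the claim for known $\bar v$.

**The initial estimate.** From now on, $H=H(\bar v)$, $u=u(\bar v)$, and $r^2=\Lambda d\kappa^2/N$. The assumption on $N$ makes $\kappa^3r^2$ at most a small constant times $\epsilon$.

By Lemma 3, $\mathbb E|G(v,z)|^2\le\Gamma:=C\Lambda d\kappa^2$ on $\mathcal B$. By strong convexity, the mean-square distances $\delta_j$ to $\bar v$ in Step 1 obey
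$$\delta_{j+1}\le(1-2/j)\delta_j+\Gamma/j^2 .$$
Induction gives $\delta_j\le\Gamma/(j-1)$ for $j\ge3$. Thus $\mathbb E|v_0-\bar v|^2\lesssim r^2$.

**The Newton correction.** Using the samples that define $b$ in Step 2, let $\xi=\frac1N\sum_jG(\bar v,z_j)$. This vector is centered, with covariance at most $2\kappa H/N$.

By Lemmas 1 and 3, equation (16), and Markov's inequality, each of the following seven bounds holds with probability at least $0.96$. Hence all hold with probability greater than $2/3$.

1. $|v_0-\bar v|\lesssim r$.
2. $|\xi|\lesssim r$.
3. $|b-\nabla F(v_0)-\xi|\lesssim r|v_0-\bar v|$.
4. $|\mathrm{Solve}(v_0,b)-H(v_0)^{-1}b|\lesssim r|b|$.
5. $|\nabla u(\bar v)H^{-1}\xi|^2\lesssim\Lambda^2\kappa^2\min\{\sqrt d,\kappa\}/N$.
6. $|(H^{-1}\xi)\odot u|^2\lesssim\kappa/N$.
7. $|\hat u-u(\hat v)|^2\lesssim\Lambda\kappa/N$.

On this event, $|b|\lesssim\kappa r$. Lemma 2 gives
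$$\nabla F(v_0)=H(v_0)(v_0-\bar v)+O(\kappa^{3/2}r^2),\qquad\|H(v_0)^{-1}-H^{-1}\|\lesssim\kappa^{3/2}r .$$
Consequently,
$$v_0-\mathrm{Solve}(v_0,b)-\bar v=-H^{-1}\xi+O(\kappa^{3/2}r^2).$$
This vector has norm $O(r)$. By (2) and Assumption 3, $\bar v$ is at distance at least $\frac12\kappa^{-1/2}$ from the boundary of $\mathcal B$. The projection in Step 2 is therefore inactive. A further application of Lemma 2 gives
$$u(\hat v)-u=-\nabla u(\bar v)H^{-1}\xi+O(\kappa^3r^2).$$

**The meta-gradient.** Since $\|\hat v\|_\infty\le2$, formula (1) yields
$$|\hat g-g|\lesssim|\hat u-u|+|(\hat v-\bar v)\odot u|\lesssim\Lambda\sqrt{\frac{\kappa^2\min\{\sqrt d,\kappa\}}N}+\frac{\Lambda d\kappa^5}N .$$
For the stated $N$ with $C$ large, the error is at most $\epsilon$. ∎

Corollary 1 follows because its condition on $\epsilon$ makes the first term of Theorem 2 dominate the second.
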